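\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\D{\mathcal{D}}
\def\N{\mathcal{N}}
\def\var{\mathrm{var}}
\def\cov{\mathrm{cov}}
\def\tran{^{\mathsf T}}
\def\gl{\underline{\gamma}}

\title{Convergence of Generalized Approximate Message Passing without Convexity or Smoothness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Generalized approximate message passing (GAMP) estimates posterior marginals in generalized linear models, but it can diverge when the transform is not i.i.d. Rangan, Fletcher, Schniter and Kamilov gave a double-loop alternative, ADMM-GAMP, with a guarantee for arbitrary transforms when both penalties are smooth and strongly convex. This paper removes convexity and smoothness from both the prior and the channel. The algorithm is single-loop GAMP, damped more strongly at the input than at the output. It is shown to converge from every feasible starting point under three mild conditions on tails and atoms. If any one condition is dropped, GAMP may have no fixed point at all. For generic models and almost every start, the limit is a strict local minimum of the large-system Bethe free energy. For smooth, possibly non-convex models, a root-mean-square residual $\epsilon$ is reached in $O(\epsilon^{-2})$ iterations regardless of dimension, and this order is optimal among local methods. Finally, a binary example shows that the ADMM-GAMP inner loop can fail without convexity, as can equal damping of the two sides, however strong.
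\end{abstract}

\section{Introduction}

In a generalized linear model (GLM), a vector $x\in\R^n$ with independent components $x_j\sim\mu_j$ is mixed by a known matrix $A\in\R^{m\times n}$, and each component of $z=Ax$ is seen through its own channel. With $\psi_i(z_i)$ denoting the likelihood of the $i$th observation, the posterior is
\[
 p(dx\,|\,y)\propto\prod_{i=1}^m\psi_i([Ax]_i)\prod_{j=1}^n\mu_j(dx_j).
\]
The task is to approximate its marginals. The negative logarithms of the likelihoods and of the prior densities, where these exist, are called the penalties.

Approximate message passing \cite{DMM} and its sum-product generalization GAMP \cite{GAMP} do this with only matrix-vector products and scalar integrals. For large i.i.d.\ $A$, their behavior is described by state evolution \cite{BM,JM}. For any $A$, the fixed points of GAMP are the critical points of a large-system limit of the Bethe free energy (LSL-BFE) \cite{Fixed,KMTZ}. The iteration, however, need not reach them.

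The work closest to ours is that of Rangan, Fletcher, Schniter and Kamilov \cite{RFSK}. Their ADMM-GAMP linearizes the LSL-BFE in an outer loop and applies the alternating direction method of multipliers in an inner loop. When all penalties have second derivatives between two positive constants, they show that the inner loop converges linearly. If it is run to completion and $A$ has no zero entries, a sufficiently damped outer loop does not increase the LSL-BFE \cite[Theorems 4 and 5]{RFSK}. The Bernoulli--Gaussian prior and the one-bit channel in their experiments lie outside this theory.

Damped GAMP was shown in \cite{RSFS} to converge globally for Gaussian models, and locally for strictly convex penalties when the variances are frozen. Adaptive damping \cite{Vila} and sequential updates \cite{Swamp} work well in non-convex experiments. Alternating constrained minimization of the LSL-BFE is developed in \cite{Slock,KZS}, with global optimality in the Gaussian case. For random designs, natural gradient descent on this free energy has been analyzed near a locally convex minimum \cite{CFLM}. We know of no earlier proof that the GAMP iterates converge for arbitrary $A$ when neither the prior nor the channel is log-concave.

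This paper gives such a proof, for a damped iteration with the same cost per step as GAMP. Our main result, Theorem~\ref{thm:main}, admits discrete and heavy-tailed priors as well as multimodal and discontinuous likelihoods. It covers every model in the sum-product theory of \cite{RFSK} and every model in its experiments. Theorem~\ref{thm:min} shows that the limit is generically a strict local minimum. Theorems~\ref{thm:rate} and~\ref{thm:lower} give matching dimension-free bounds on the number of iterations. Theorem~\ref{thm:sharp} shows that none of our three conditions can be dropped, and Theorem~\ref{thm:fail} shows why a change of algorithm is needed.

Several ingredients are borrowed. The reduced free energy that we use, and its role as a test for adaptive damping, come from \cite{KMTZ,Vila}. Damping natural parameters is customary in expectation propagation \cite{HZ}. Adding a tracking error to the objective follows the analysis of two-time-scale gradient descent-ascent \cite{LJJ}. We pass from descent to convergence as in \cite{AMA} and exclude saddle points as in \cite{Lee}. The lower bound adapts the idea of a chain construction from \cite{CDHS}. The main new steps are a descent inequality for the full GAMP recursion, variances included, and a proof that its iterates stay away from all singularities of the free energy.

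\section{The Model and Examples}

Throughout, each $\mu_j$ is a probability measure on $\R$ other than a point mass. Each $\psi_i$ is measurable, bounded and not almost everywhere constant, and is scaled so that $0\le\psi_i\le1$. The matrix $A$ has no zero row or column, and $S_{ij}=A_{ij}^2$. We call $i$ and $j$ \emph{adjacent} if $A_{ij}\ne0$.

Let $I_i$ be the interior of the convex hull of the support of $\psi_i(u)\,du$. We take $\psi_i=0$ outside the closure of $I_i$. Let
\[
 \gl_j=\inf\Big\{\gamma:\int e^{-\gamma u^2/2}\mu_j(du)<\infty\Big\}\in[-\infty,0].
\]
The prior $\mu_j$ is \emph{sub-Gaussian} if $\gl_j<0$. Following the terminology of exponential families \cite{BN}, we call it \emph{steep} if $\gl_j=-\infty$, or if $\int u^2e^{\lambda u-\gl_ju^2/2}\mu_j(du)=\infty$ for every $\lambda$.

\begin{assumption}\label{as:main}
For all $j$ and $i$:
\begin{enumerate}[(a)]
\item $\mu_j$ is sub-Gaussian, or some adjacent likelihood tends to zero at $+\infty$ or at $-\infty$.
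\item $\mu_j$ is steep, or every adjacent likelihood is log-concave.
\item $\psi_i$ is positive and $C^2$ near each point of $I_i$ that is an atom of the prior law of $[Ax]_i$.
\end{enumerate}
\end{assumption}

Three families illustrate the assumption.

\emph{Arbitrary priors.} A bounded, non-constant, log-concave function tends to zero at one end of the line. So the Gaussian, logistic, probit, Poisson, quantized and noiseless one-bit channels satisfy the assumption with any priors, even priors without moments. The same holds for the channels in the theory of \cite{RFSK}.

\emph{Arbitrary channels.} Compactly supported priors and finite Gaussian mixtures are sub-Gaussian and steep. If they have no atoms, any bounded measurable likelihoods are allowed. For Bernoulli--Gaussian priors, the only requirement is (c) at the single point $0$.

\emph{Heavy tails with non-convex channels.} The Cauchy prior is steep and has no atoms. It may therefore be combined with any bounded likelihood that decays at infinity, as in noisy phase retrieval or regression with Student noise.

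\section{The Reduced Bethe Free Energy}

For product beliefs $b_x,b_z$ with variance vectors $\tau_x,\tau_z$, put $\tau_p=S\tau_x$. Up to a constant, the LSL-BFE is
\[
 J(b_x,b_z)=\sum_jD(b_{x_j}\|\mu_j)+\sum_i\Big[\int b_{z_i}\ln\frac{b_{z_i}}{\psi_i}+\frac{\tau_{z_i}}{2\tau_{p_i}}+\frac12\ln(2\pi\tau_{p_i})\Big],
\]
where $D$ is the Kullback--Leibler divergence. It is minimized subject to $\E(z|b_z)=A\,\E(x|b_x)$.

\subsection{Input Beliefs}

The input beliefs of GAMP have the form
\[
 b_{\eta_j}(du)=\exp\big(\lambda_ju-\gamma_ju^2/2-\Lambda_j(\eta_j)\big)\mu_j(du),\qquad\eta_j=(\lambda_j,\gamma_j).
\]
In the notation of \cite{RFSK}, $\lambda_j=r_j/\tau_{r_j}$ and $\gamma_j=1/\tau_{r_j}$. The function $\Lambda=\sum_j\Lambda_j$ is real analytic on the convex open set $\Omega=\{\eta:\gamma_j>\gl_j\ \forall j\}$. From now on, $x$ and $\tau_x$ denote the means and variances of $b_\eta$, and $z=Ax$. The moment vector $M=\nabla\Lambda$ has components $M_j=(x_j,-(\tau_{x_j}+x_j^2)/2)$.

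The matrix $\nabla^2\Lambda_j$ is positive definite unless $\mu_j$ is supported on two points $a,a'$. In that case the belief depends only on $\lambda_j-\gamma_j(a+a')/2$. We then use this single coordinate, with moment $x_j$, whenever we differentiate in $\eta$. Inner products of parameters with moment increments are unaffected, and $\nabla^2\Lambda$ becomes positive definite everywhere.

\subsection{Eliminating the Output Beliefs}

For $\tau>0$, define the real analytic functions
\[
 Z_i(p,\tau)=\int\psi_i(u)\N(u;p,\tau)\,du,\qquad g_i=\partial_p\ln Z_i,\qquad h_i=-\partial_pg_i.
\]
With $G\sim\N(0,1)$, let
\begin{equation}\label{eq:F}
 F_i(z,\tau)=\sup_{s\in\R}\ell_i(z,\tau,s),\qquad
 \ell_i(z,\tau,s)=-\ln\E\big[\psi_i(z+\sqrt\tau G)e^{-s\sqrt\tau G}\big].
\end{equation}
The \emph{feasible set} is $\D=\{\eta\in\Omega:z_i\in I_i\ \forall i\}$. On it we define the reduced free energy
\[
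 \Phi(\eta)=\sum_jD(b_{\eta_j}\|\mu_j)+\sum_iF_i(z_i,\tau_{p_i}).
\]
Below, ``$.$'' denotes the componentwise product.

\begin{lemma}\label{lem:red}
\begin{enumerate}[(a)]
\item We have $1-\tau h_i>0$. If $\psi_i$ is log-concave, then also $h_i>0$.
\item The equation $s=g_i(z-\tau s,\tau)$ has a unique solution $s_i^*(z,\tau)$ if $z\in I_i$, and none otherwise. On $I_i\times(0,\infty)$, the functions $s_i^*$ and $F_i$ are real analytic and $F_i\ge0$. Moreover $\partial_zF_i=-s_i^*$ and $\partial_\tau F_i=h_i^*/2$, where $h_i^*=h_i(z-\tau s_i^*,\tau)$.
\item For $\eta\in\D$, $\Phi(\eta)$ is the constrained minimum of $J(b_\eta,\cdot)$. Also $\nabla\Phi=\nabla^2\Lambda(\eta)(\eta-\eta^*)$, where $\eta^*=\eta^*(\eta)$ is given by $\gamma^*=S\tran h^*$ and $\lambda^*=\gamma^*.x+A\tran s^*$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}See Appendix~\ref{app:red}.\end{IEEEproof}

If all likelihoods are positive, then $\D=\Omega$. In general, for fixed $\gamma_j>0$, the mean $x_j$ sweeps out the interior of the convex hull of the support of $\mu_j$ as $\lambda_j$ varies. Finding a point of $\D$ thus amounts to solving a system of strict linear inequalities.

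\section{GAMP with Two Damping Factors}

The state of the algorithm is $w=(\eta,s)$. Given $\theta,\beta\in(0,1]$, one iteration computes $x$ and $\tau_x$ from $\eta$ and then sets
\begin{equation}\label{eq:alg}
\begin{aligned}
 \tau_p&=S\tau_x,& p&=Ax-\tau_p.s,\\
 \tau_s&=h(p,\tau_p),& s^+&=(1-\beta)s+\beta g(p,\tau_p),\\
 \hat\gamma&=S\tran\tau_s,& \hat\lambda&=\hat\gamma.x+A\tran s^+,\\
 \eta^+&=(1-\theta)\eta+\theta\hat\eta.
\end{aligned}
\end{equation}
For $\theta=\beta=1$ this is the original sum-product GAMP. There is no inner loop and no least-squares step. By Lemma~\ref{lem:red}, the fixed points for any $\theta,\beta$ correspond exactly to the critical points of $\Phi$, with $s=s^*(\eta)$.

Our Lyapunov function is
\[
 V(w)=\Phi(\eta)+\|e\|^2,\qquad e=s-s^*(\eta).
\]
We write $\delta$ for the increment over one iteration, and set
\[
 d^2=\delta\eta\tran\delta M=D(b_{\eta^+}\|b_\eta)+D(b_\eta\|b_{\eta^+}).
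\]
An iteration is a \emph{descent step} if
\begin{equation}\label{eq:desc}
 \eta^+\in\D\quad\text{and}\quad V(w^+)\le V(w)-\frac{d^2}{2\theta}-\theta\|e\|^2.
\end{equation}
This test involves no unknown constant, so it yields an \emph{adaptive version} of the algorithm. Begin with $\theta=\beta=1$. Whenever \eqref{eq:desc} fails, discard the step and replace $(\theta,\beta)$ by $(\theta/4,\beta/2)$. As in \cite{Vila}, evaluating the test requires solving $m$ monotone scalar equations.

\section{Convergence Analysis for General Penalties}

\subsection{Convergence of the Iterates}

\begin{theorem}\label{thm:main}
Let Assumption~\ref{as:main} hold.
\begin{enumerate}[(a)]
\item For each compact $W\subset\D\times\R^m$ there are $\bar\beta,c\in(0,1]$ with the following property. If $\beta\le\bar\beta$, $\theta\le c\beta$ and $w^0\in W$, then every iteration is a descent step, $\sum_t\|w^{t+1}-w^t\|<\infty$, and $w^t$ converges to a fixed point of GAMP. If all $\psi_i$ are log-concave, one can take $\bar\beta=1$.
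\item From every $w^0\in\D\times\R^m$, the adaptive version discards finitely many steps and converges to a fixed point of GAMP.
\end{enumerate}
In particular, GAMP has a fixed point if and only if $\D$ is nonempty.
\end{theorem}
\begin{IEEEproof}See Appendices~\ref{app:desc}--\ref{app:main}.\end{IEEEproof}

The difficulty is that the sublevel sets of $V$ need not be compact. At bounded free energy, a belief can collapse onto an atom, or its precision can approach $\gl_j$. Appendix~\ref{app:comp} shows that neither happens along the iteration.

\subsection{The Limit Is a Local Minimum}

Call a model \emph{nondegenerate} if $\nabla^2\Phi$ is nonsingular at every critical point.

\begin{theorem}\label{thm:min}
The constants in Theorem~\ref{thm:main}(a) can be chosen so that, for each admissible $(\theta,\beta)$ and Lebesgue-almost every $w^0\in W$, the limit $\bar\eta$ satisfies $\nabla^2\Phi(\bar\eta)\succeq0$. If the model is nondegenerate, then for these $w^0$ the convergence is geometric. The limiting beliefs then uniquely minimize $J$ among all beliefs that satisfy the constraint and whose input means and variances are sufficiently close to theirs.

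Moreover, replacing the priors $\mu_j$ by their tilts $b_{\zeta_j}$ gives a nondegenerate model for almost every $\zeta\in(\R\times(0,\infty))^n$.
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{app:min}.\end{IEEEproof}

These tilts preserve Assumption~\ref{as:main} and can be arbitrarily small.

\subsection{Dimension-Free Iteration Count}

The constants in Theorem~\ref{thm:main} come from compactness. For smooth models they can be made uniform.

\begin{assumption}\label{as:smooth}
The penalties $f_i=-\ln\psi_i$ are $C^4$ on $\R$, with derivatives of orders $2,3,4$ bounded in absolute value by $B$. In addition, one of the following holds:
\begin{enumerate}[(a)]
\item All $f_i$ are convex, and every $b_{\eta_j}$ with $\gamma_j>0$ has fourth central moment at most $B$.
\item All $|f_i'|\le B$, and all priors are supported in $[-B,B]$.
\end{enumerate}
\end{assumption}

This implies Assumption~\ref{as:main}. Case (b) includes finite alphabets with Student noise or with mislabeled logistic data. Case (a) includes the prior $(1-\rho)\delta_0+\rho\N(0,1)$. Indeed, its beliefs mix some $\N(a,v)$, $v\le1$, with a mass of at most $\rho^{-1}v^{-1/2}e^{-a^2/(2v)}$ at zero, so their fourth moments about $a$ are bounded.

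We measure progress by the residuals of the fixed-point equations,
\[
 R_\lambda=A\tran s+\gamma.x-\lambda,\qquad R_\gamma=S\tran\tau_s-\gamma,\qquad R_s=g(p,\tau_p)-s,
\]
and put $R(w)=\|R_\lambda\|^2+\|R_\gamma\|^2+\|R_s\|^2$.

\begin{theorem}\label{thm:rate}
Let Assumption~\ref{as:smooth} hold and let $\|A\|_2\le L$. There are $\theta,\beta,C$, depending only on $B$ and $L$, such that from every $w^0$ with $0<\gamma_j^0\le B$ the iterates converge to a fixed point and
\[
 \sum_{t\ge0}R(w^t)\le C\big(V(w^0)+R(w^0)\big).
\]
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{app:rate}.\end{IEEEproof}

When $V(w^0)+R(w^0)=O(m+n)$, one of the first $O(\epsilon^{-2})$ iterates therefore has $R\le\epsilon^2(m+n)$.

To see that this order is optimal, place $\eta_j,R_{\lambda_j},R_{\gamma_j}$ at node $j$, and $s_i,R_{s_i}$ at node $i$, of the bipartite graph of $A$. Call a method \emph{local} if $w^t$ differs from $w^0$ only within distance $2t$ of the nodes where $w^0$ has a nonzero residual. Iteration \eqref{eq:alg} is local under any damping schedule, and remains so if momentum is added.

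\begin{theorem}\label{thm:lower}
For each $m=n\ge4$ there are a model and a start $w^0$ as in Theorem~\ref{thm:rate}, with $B=20$, $L=2$ and $V(w^0)+R(w^0)=O(n)$, on which every local method has $R(w^t)\ge44^{-2}$ for all $t<n/2-1$. Hence local methods need $\Omega(\epsilon^{-2})$ iterations in the worst case to reach $R\le\epsilon^2(m+n)$.
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{app:lower}.\end{IEEEproof}

\subsection{Sharpness of the Conditions}

Outside Assumption~\ref{as:main}, there may be nothing for a variant of GAMP to converge to.

\begin{theorem}\label{thm:sharp}
For each of the three conditions in Assumption~\ref{as:main}, there is a model with $m=n=1$ and a positive likelihood that satisfies the other two and has no GAMP fixed point.
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{app:sharp}.\end{IEEEproof}

\section{Relationship to ADMM-GAMP and Equal Damping}

For Gaussian models, the stability condition of \cite{RSFS} requires only that the product of the two damping factors be small. Theorem~\ref{thm:main} constrains their ratio. The next result shows that this is unavoidable, and that convexity cannot be removed from \cite[Theorem 4]{RFSK}.

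\begin{theorem}\label{thm:fail}
Let $n=1$, $m\ge11$ and $A=(1,\dots,1)\tran$. Let $\mu$ be uniform on $\{\pm1\}$ and $\psi_i(u)=e^{-u^2/2}$. GAMP has a unique fixed point. It minimizes $\Phi$ and has $\tau_r=2/m$ and $\tau_{p_i}=1$.
\begin{enumerate}[(a)]
\item If $\theta>2\beta/(m-2)$, and in particular if $\theta=\beta$, then \eqref{eq:alg} fails to converge from almost every start.
\item The inner loop of ADMM-GAMP, run with these values of $\tau_r$ and $\tau_p$, fails to converge for all but countably many initial values of $r$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{app:fail}.\end{IEEEproof}

For loopy belief propagation, minima of the Bethe free energy are likewise known to be sometimes unstable under every damping \cite{Heskes,Watanabe}.

\section*{Conclusions}

With its two damping factors in a suitable ratio, GAMP converges for arbitrary transforms without convexity or smoothness of the penalties. The results have limits. They concern the sum-product algorithm with bounded likelihoods, hard constraints require a feasible start, and the minimum reached is only local. They also do not say how well the LSL-BFE approximates the true posterior for a given $A$. A natural next question is whether the same Lyapunov function controls GAMP with learned parameters.

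\appendices

\section{Proof of Lemma~\ref{lem:red}}\label{app:red}

We drop the index $i$. The density $q_p\propto\psi\,\N(\cdot;p,\tau)$ has mean $p+\tau g$ and variance $\tau(1-\tau h)$. Hence $1-\tau h>0$.

Suppose $\psi$ is log-concave. Then $\tilde f=-\ln Z(\cdot,\tau/2)$ is smooth and convex, since convolution preserves log-concavity. It is bounded below and tends to infinity at one end, so it is not affine. The Brascamp--Lieb inequality \cite[Theorem 4.1]{BL} states that $\var(k)\le\E[(k')^2/U'']$ under a density proportional to $e^{-U}$ with $U''>0$. Thus the density proportional to $e^{-\tilde f}\N(\cdot;p,\tau/2)$ has variance less than $\tau/2$. Since $Z(\cdot,\tau)=e^{-\tilde f}*\N(0,\tau/2)$, that variance equals $(\tau/2)(1-\tau h/2)$. So $h>0$, which proves (a).

Completing the square gives $\ell=-\ln Z(p,\tau)-\tau s^2/2$ with $p=z-\tau s$. The heat equation gives $\partial_\tau\ln Z=(g^2-h)/2$. Hence
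\[
 \partial_s\ell=\tau(g-s),\quad\partial_s^2\ell=-\tau(1-\tau h)<0,\quad\partial_z\ell=-g,\quad\partial_\tau\ell=\tfrac12h-\tfrac12(g-s)^2.
\]
The equation $s=g$ says that $q_p$ has mean $z$. The $q_p$ are the exponential tilts of $q_0$, so their mean is an increasing bijection from $\R$ onto $I$. This gives existence and uniqueness of $s^*$, and the implicit function theorem gives analyticity. The derivatives of $F$ follow by setting $s=s^*$. Also $F\ge\ell(z,\tau,0)\ge0$. This proves (b).

If $b_z$ has mean $z$, its bracket in $J$ equals $D(b_z\|q_{z-\tau s})+\ell(z,\tau,s)$ for every $s$. Taking $s=s^*$ shows that the minimum is $F$, attained only at $q_{z-\tau s^*}$. Finally, the differential of $\sum_jD(b_{\eta_j}\|\mu_j)=\eta\tran M-\Lambda$ is $\eta\tran dM$. That of $\sum_iF_i$ is
\[
 -(A\tran s^*)\tran dx+\tfrac12(\gamma^*)\tran d\tau_x=-(\eta^*)\tran dM.
\]
This proves (c).

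\section{The Descent Inequality}\label{app:desc}

In the appendices, $c$ and $C$ denote positive constants that may change between occurrences, except within Lemma~\ref{lem:desc}. Starred quantities are evaluated at the current $\eta$. By the mean value theorem,
\begin{equation}\label{eq:kappa}
 R_{s_i}=-\kappa_ie_i,\qquad s_i^+-s_i^*=(1-\beta\kappa_i)e_i,
\end{equation}
where $\kappa_i=1-\tau_{p_i}h_i(z_i-\tau_{p_i}\tilde s_i,\tau_{p_i})>0$ for some $\tilde s_i$ between $s_i$ and $s_i^*$. Define the remainder
\[
 Q=\sum_i\delta F_i+(s^*)\tran\delta z-\tfrac12(h^*)\tran\delta\tau_p-\tfrac12\sum_j\hat\gamma_j(\delta x_j)^2.
\]

\begin{lemma}\label{lem:desc}
Let $\eta,\eta^+\in\D$. Suppose that, for some $\alpha\in[0,1)$ and $C\ge1$,
\begin{equation}\label{eq:H}
\begin{gathered}
 \|s^+-s^*\|\le\alpha\|e\|,\qquad\|\tau_s-h^*\|\le C\|e\|,\\
 \|\delta z\|,\ \|\delta\tau_p\|,\ \|\delta s^*\|\le Cd,\qquad Q\le Cd^2.
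\end{gathered}
\end{equation}
If $\theta\le(1-\alpha)/(22C^4)$, then \eqref{eq:desc} holds.
\end{lemma}
\begin{IEEEproof}
The divergence terms of $\Phi$ change by $\eta\tran\delta M+D(b_{\eta^+}\|b_\eta)\le\eta\tran\delta M+d^2$. Since $\eta=\hat\eta-\delta\eta/\theta$, the definitions of $\hat\eta$ and $M$ give the identity
\[
 \eta\tran\delta M=-d^2/\theta+(s^+)\tran\delta z-\tfrac12\tau_s\tran\delta\tau_p-\tfrac12\sum_j\hat\gamma_j(\delta x_j)^2.
\]
Therefore
\[
 \delta\Phi\le-(1/\theta-1)d^2+(s^+-s^*)\tran\delta z-\tfrac12(\tau_s-h^*)\tran\delta\tau_p+Q.
\]
Also $\|e^+\|^2\le(\alpha\|e\|+Cd)^2\le\alpha\|e\|^2+2C\|e\|d+C^2d^2$. Adding these bounds,
\begin{align*}
 \delta V&\le-(1/\theta-3C^2)d^2+4C^2\|e\|d-(1-\alpha)\|e\|^2\\
 &\le-\Big(\frac1\theta-\frac{11C^4}{1-\alpha}\Big)d^2-\frac{1-\alpha}2\|e\|^2.
\end{align*}
The condition on $\theta$ now gives \eqref{eq:desc}.
\end{IEEEproof}

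\begin{lemma}\label{lem:local}
Each compact $K\subset\D\times\R^m$ has a neighborhood $U$ and constants $\bar\beta,c\in(0,1]$ such that, for $\beta\le\bar\beta$ and $\theta\le c\beta$, the map $T:w\mapsto w^+$ satisfies \eqref{eq:desc} and has nonsingular Jacobian on $U$. For log-concave likelihoods one can take $\bar\beta=1$.
\end{lemma}
\begin{IEEEproof}
Let $U$ be the $\epsilon$-neighborhood of $K$, where the closed $2\epsilon$-neighborhood lies in $\D\times\R^m$. For $w\in U$ and all $\tilde s_i$ between $s_i$ and $s_i^*$, compactness gives $0<\kappa_-\le\kappa_i\le\kappa_+$. In the log-concave case we may take $\kappa_+<1$, by Lemma~\ref{lem:red}(a). Choose $\bar\beta$ with $\bar\beta\kappa_+<1$. The first bound in \eqref{eq:H} then holds with $\alpha=1-\beta\kappa_-$.

The vector $\hat\eta-\eta$ is bounded on $U$, uniformly in $\beta$. For small $\theta$ we thus have $\|\delta\eta\|\le\epsilon$, so the segment $[\eta,\eta^+]$ lies in a fixed compact subset of $\D$. There $\nabla^2\Lambda$ is uniformly positive definite, so $\|\delta\eta\|\le Cd$. The remaining bounds in \eqref{eq:H} follow from smoothness, with $C$ independent of $\theta$ and $\beta$. For $Q$, use Taylor's theorem for $F_i$ on a compact rectangle in $I_i\times(0,\infty)$. Lemma~\ref{lem:desc} therefore applies when $\theta\le c\beta$.

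At $\theta=0$ the Jacobian of $T$ is block triangular, with determinant at least $(1-\bar\beta\kappa_+)^m$. By uniform continuity, it remains nonsingular on $U$ if $c$ is small enough.
\end{IEEEproof}

\section{Compactness of the Iterates}\label{app:comp}

\begin{lemma}\label{lem:comp}
Under Assumption~\ref{as:main}, each compact $W\subset\D\times\R^m$ lies in a compact $K\subset\D\times\R^m$ that no descent step can leave, whatever the values of $\theta,\beta\in(0,1]$.
\end{lemma}
\begin{IEEEproof}
Let $V_0=\max_WV$ and $\mathcal L=\{\eta\in\D:\Phi(\eta)\le V_0\}$. The terms of $\Phi$ are nonnegative, so each is at most $V_0$ on $\mathcal L$. This has two consequences. First, data processing gives
\begin{equation}\label{eq:ui}
 b_{\eta_j}(E)\le\frac{V_0+\ln2}{\ln(1/\mu_j(E))}
\end{equation}
for every Borel set $E$. Second, no sequence in $\mathcal L$ satisfies
\begin{equation}\label{eq:side}
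 \psi_i(z_i+\sqrt{\tau_{p_i}}\,u)\to0\quad\text{for all }u<0,\ \text{or for all }u>0.
\end{equation}
Indeed, \eqref{eq:F} gives $e^{-V_0}\le\E[\psi_i(z_i+\sqrt{\tau_{p_i}}G)e^{-aG}]$ for every $a$. In the first case of \eqref{eq:side}, dominated convergence would yield $e^{-V_0}\le\E[1_{G\ge0}e^{-aG}]$, which is false for large $a$. The second case is symmetric.

\emph{Step 1: The moments are bounded on $\mathcal L$.} For every $r>0$, Cauchy--Schwarz gives
\begin{equation}\label{eq:tight}
 |x_j|\le r+b_{\eta_j}(|u|>r)^{1/2}(\tau_{x_j}+x_j^2)^{1/2}.
\end{equation}
With \eqref{eq:ui}, this shows that $|x_j|\le C_\epsilon+\epsilon\sqrt{\tau_{x_j}}$ for every $\epsilon>0$. Hence $z_i=o(\sqrt{\tau_{p_i}})$ whenever $\tau_{p_i}\to\infty$. If $\psi_i$ tends to zero at one end, this would imply \eqref{eq:side}. For such $i$, then, $\tau_{p_i}$ is bounded, and so is $\tau_{x_j}$ for every adjacent $j$.

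If $\mu_j$ is sub-Gaussian, the variational formula for the divergence gives $a\int u^2db_{\eta_j}\le V_0+\ln\int e^{au^2}d\mu_j<\infty$ for small $a>0$. By Assumption~\ref{as:main}(a), all variances are bounded, and hence so are all means.

\emph{Step 2: The messages are bounded.} Take any sequence in $\mathcal L$, and pass to a subsequence along which $x\to\xi$ and $\tau_x$ converges. Fix $i$, and let $(z_i,\tau_{p_i})\to(\bar z,\bar\tau)$. We claim that
\begin{equation}\label{eq:freeze}
 z_i-\bar z=o(\sqrt{\tau_{p_i}}).
\end{equation}
This is trivial if $\bar\tau>0$. If $\bar\tau=0$, then $\tau_{x_j}\to0$ for each adjacent $j$. By \eqref{eq:ui}, the mass of $\{0<|u-\xi_j|<r\}$ under $b_{\eta_j}$ is uniformly small for small $r$. By Chebyshev's inequality, the mass of $\{|u-\xi_j|\ge r\}$ tends to zero. So $b_{\eta_j}(u\ne\xi_j)\to0$, and $\xi_j$ is an atom of $\mu_j$. Moreover,
\[
 (x_j-\xi_j)^2\le b_{\eta_j}(u\ne\xi_j)\big(\tau_{x_j}+(x_j-\xi_j)^2\big).
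\]
Thus $(x_j-\xi_j)^2=o(\tau_{x_j})$, which proves \eqref{eq:freeze}. It also follows that, when $\bar\tau=0$, the point $\bar z$ is an atom of the prior law of $[Ax]_i$.

If $\bar z$ were an endpoint of $I_i$, then \eqref{eq:freeze} would imply \eqref{eq:side}. Hence $\bar z\in I_i$.

We next show that, along the subsequence, $s_i^*$ is bounded, and that $g_i$ and $h_i$ are bounded at $(z_i-\tau_{p_i}s_i,\tau_{p_i})$ for bounded $s_i$. If $\bar\tau>0$, this follows from continuity. If $\bar\tau=0$, use Assumption~\ref{as:main}(c) to write $\psi_i$ as a compactly supported $C^2$ function plus a bounded function that vanishes near $\bar z$. It follows that $\partial_p^kZ_i(p,\tau)\to\psi_i^{(k)}(\bar z)$ for $k=0,1,2$ as $(p,\tau)\to(\bar z,0)$. Since $\psi_i(\bar z)>0$, the functions $g_i$ and $h_i$ have finite limits $\bar g$ and $\bar h$ there. The function $s\mapsto g_i(z_i-\tau_{p_i}s,\tau_{p_i})-s$ eventually changes sign on $[\bar g-1,\bar g+1]$, so $s_i^*$ lies in that interval.

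The sequence was arbitrary, so $s^*$ is bounded on $\mathcal L$. Hence $s$ is bounded on $\{V\le V_0\}$, and so are $\tau_s$, $s^+$ and $\hat\eta$, uniformly in $\beta$. Let $r_0$ bound both $\|\hat\eta\|$ on this set and $\|\eta\|$ on $W$.

\emph{Step 3: The beliefs do not degenerate.} On $K_0=\{V\le V_0,\ \|\eta\|\le r_0\}$, the quantity $\Lambda_j=\eta_j\tran M_j-D(b_{\eta_j}\|\mu_j)$ is bounded above. So $db_{\eta_j}/d\mu_j$ is bounded away from zero on each bounded interval. Since $\mu_j$ is not a point mass, $\tau_{x_j}=\frac12\iint(u-u')^2db_{\eta_j}db_{\eta_j}$ is bounded away from zero. With Step 2, this confines $(z_i,\tau_{p_i})$ to a compact subset of $I_i\times(0,\infty)$.

If $\mu_j$ is not steep, Assumption~\ref{as:main}(b) and Lemma~\ref{lem:red}(a) now give a positive lower bound for $\hat\gamma_j$ on $K_0$. Choose $c_j>\gl_j$ with $\hat\gamma_j\ge c_j$ on $K_0$ and $\gamma_j\ge c_j$ on $W$. Define
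\[
 K=\{w\in K_0:\gamma_j\ge c_j\text{ whenever }\mu_j\text{ is not steep}\}.
\]
Since $\eta^+$ is a convex combination of $\eta$ and $\hat\eta$, no descent step leaves $K$.

The set $K$ is bounded. To see that it is closed, let $\bar w$ be a limit of its points. If $\mu_j$ is not steep, then $\bar\gamma_j\ge c_j>\gl_j$. If it is steep, Fatou's lemma and the bounds on $\Lambda_j$ and $M_j$ give $\int u^2e^{\bar\lambda_ju-\bar\gamma_ju^2/2}d\mu_j<\infty$, so again $\bar\gamma_j>\gl_j$. Thus $\bar\eta\in\Omega$. By continuity and the confinement of $z$, we get $\bar\eta\in\D$ and $V(\bar w)\le V_0$. So $\bar w\in K$.
\end{IEEEproof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Take $K$ from Lemma~\ref{lem:comp}, and then $\bar\beta$ and $c$ from Lemma~\ref{lem:local}. In part (a), induction shows that all iterations are descent steps within $K$. In part (b), take $W=\{w^0\}$. All accepted iterates lie in $K$. Since $\theta=\beta^2$, no step is discarded once $\beta\le\min(\bar\beta,c)$. It remains to prove that any sequence of descent steps in $K$ with fixed $\theta,\beta$ converges.

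On compact sets we have $d\ge c\|\delta\eta\|$, $\|\delta s\|\le C\|e\|$ and $\|\hat\eta-\eta^*\|\le C\|e\|$. Since $\eta-\eta^*=\hat\eta-\eta^*-\delta\eta/\theta$, Lemma~\ref{lem:red}(c) gives $\|\nabla V\|\le C(d+\|e\|)$. So \eqref{eq:desc} implies
\begin{equation}\label{eq:strong}
 V(w)-V(w^+)\ge c\big(\|\delta w\|^2+\|\nabla V(w)\|^2\big).
\end{equation}

Let $\bar w$ be a cluster point of the sequence. Then $u_t=V(w^t)-V(\bar w)$ decreases to zero. If some $u_t=0$, the sequence is constant from then on. Otherwise we use the \L ojasiewicz inequality for the real analytic function $V$ (see \cite{AMA}): there are $a\in(0,1)$ and a ball about $\bar w$ on which $|V-V(\bar w)|^a\le C\|\nabla V\|$. While $w^t$ is in this ball, concavity and \eqref{eq:strong} give
\[
 u_t^{1-a}-u_{t+1}^{1-a}\ge(1-a)u_t^{-a}(u_t-u_{t+1})\ge c\|w^{t+1}-w^t\|.
\]
Sum this from a time at which $\|w^t-\bar w\|+u_t^{1-a}/c$ is less than the radius of the ball. The sequence then never leaves the ball and has finite length. Its limit $\bar w$ is a fixed point by continuity.

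For a two-point prior, this argument applies to the recursion in the single coordinate $\lambda_j-\gamma_j(a+a')/2$, where $a,a'$ are the two points. That recursion is closed. The remaining coordinate obeys $\gamma_j^+=(1-\theta)\gamma_j+\theta\hat\gamma_j$, where $\hat\gamma_j$ is a smooth function of the reduced state. It therefore inherits finite length, and also geometric convergence when that holds.

\section{Proof of Theorem~\ref{thm:min}}\label{app:min}

Let $\bar w\in K$ be a fixed point at which $\nabla^2\Phi$ has a negative eigenvalue. In the coordinates $(\eta,e)$, the Hessian of $V$ is $\nabla^2\Phi\oplus2I$. So $H=\nabla^2V(\bar w)$ also has a negative eigenvalue. Let $P$ be the Jacobian of $T$ at $\bar w$. By Lemma~\ref{lem:local}, \eqref{eq:strong} holds near $\bar w$. Expanding it to second order gives
\[
 (Pv)\tran H(Pv)\le v\tran Hv-2c\|Hv\|^2\le v\tran Hv-c'|v\tran Hv|
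\]
for all $v$ and some $c'>0$. If $v\tran Hv<0$, then $|(P^kv)\tran H(P^kv)|$ grows exponentially in $k$. Hence $P$ has an eigenvalue of modulus greater than one.

We use the following form of the center-stable manifold theorem \cite[Theorem III.7]{Shub}. A fixed point of a smooth local diffeomorphism with such an eigenvalue has a neighborhood for which the points whose whole forward orbit stays in it lie on a submanifold of positive codimension. Countably many of these neighborhoods cover all such fixed points in $K$. An orbit that converges to one of the fixed points eventually lies on one of the submanifolds. Since $T$ is a local diffeomorphism on $U$, preimages in $U$ of null sets are null. This proves the first claim.

In a nondegenerate model, the remaining limits have $H\succ0$. Near such a limit, $\|\nabla V(w^t)\|^2\ge cu_t$ and $\|w^t-\bar w\|^2\le Cu_t$. So \eqref{eq:strong} gives geometric convergence.

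The map $M$ is a local diffeomorphism. Any $b_x$ with moments near $M(\bar\eta)$ thus shares them with some $b_\eta$, where $\eta$ is near $\bar\eta$. Then $D(b_x\|\mu)=D(b_x\|b_\eta)+D(b_\eta\|\mu)$, so
\[
 J(b_x,b_z)\ge D(b_x\|b_\eta)+\Phi(\eta)\ge\Phi(\bar\eta).
\]
Equality forces $b_x=b_{\bar\eta}$, and then determines $b_z$ by Appendix~\ref{app:red}.

Finally, tilting the priors by $\zeta$ leaves the family of beliefs unchanged. In the original coordinates it replaces $\Phi$ by $\Phi-\zeta\tran M$ plus a constant. The new gradient is $\nabla^2\Lambda\,(\eta-\eta^*-\zeta)$. So the tilted model is nondegenerate whenever $\zeta$ is a regular value of $\eta\mapsto\eta-\eta^*(\eta)$. By Sard's theorem, this holds for almost every $\zeta$.

\section{Proof of Theorem~\ref{thm:rate}}\label{app:rate}

Here all constants depend only on $B$ and $L$. In case (a), $h_i>0$ keeps every $\gamma_j^t$ positive. In case (b), $\Omega$ is the whole space. In both cases $I_i=\R$, so the iterates remain in $\D$. We verify \eqref{eq:H} along them.

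\emph{Inputs.} Let $Y_j=\delta\lambda_ju-\delta\gamma_ju^2/2$. Along the segment $\eta+r\,\delta\eta$, $r\in[0,1]$, we have
\[
 d^2=\sum_j\int_0^1\var(Y_j)\,dr,\qquad\partial_rx_j=\cov(u,Y_j),\qquad\partial_r\tau_{x_j}=\cov\big((u-x_j)^2,Y_j\big).
\]
Cauchy--Schwarz gives $\|\delta x\|+\|\delta\tau_x\|\le Cd$. The row and column sums of $S$ are at most $L^2$, so $\|S\|_2\le L^2$ and $\tau_{p_i}\le\tau_{\max}$ for a constant $\tau_{\max}$. Hence $\|\delta z\|+\|\delta\tau_p\|\le Cd$.

\emph{Outputs.} Drop the index $i$, let $\tau\le\tau_{\max}$, and write $h'=\partial_ph$. With $u\sim q_p$,
\[
 \ln Z(p+a,\tau)-\ln Z(p,\tau)=\ln\E\,e^{f(u)-f(u+a)}.
\]
For $k=2,3,4$, the $k$th derivative at $a=0$ is $-\E f^{(k)}$ plus a fixed combination of joint cumulants, of orders $2$ to $k$, of derivatives of $f$. These are bounded once $X=f'-\E f'$ has a bounded fourth moment. This is immediate in case (b). In case (a), the Brascamp--Lieb inequality gives $\E X^2\le\tau B^2$ and $\var(X^2)\le4\tau B^2\E X^2$. So $|h|,|h'|,|h''|\le C$.

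Integration by parts and Cauchy--Schwarz give $\var(u)\ge1/\E(f''+1/\tau)$. Hence $\kappa=1-\tau h$ satisfies $(1+B\tau_{\max})^{-1}\le\kappa\le C$. Implicit differentiation, using $\partial_\tau g=-gh-h'/2$, yields
\[
 \partial_zs^*=-\frac h\kappa,\qquad\partial_\tau s^*=-\frac{h'}{2\kappa},\qquad\partial_\tau h^*=\frac{\tau(h')^2}{2\kappa}-h^2+\frac{h''}2.
\]
Thus the Hessian of $F$ is bounded on $\R\times(0,\tau_{\max}]$. Also $|\hat\gamma_j|\le C$. Choose a constant $\beta$ with $\beta\kappa\le1$ throughout. Then \eqref{eq:H} holds with uniform $\alpha$ and $C$, and Lemma~\ref{lem:desc} supplies $\theta$. Convergence follows from Lemma~\ref{lem:comp} and Appendix~\ref{app:main}. Since $V\ge0$, summing \eqref{eq:desc} gives
\begin{equation}\label{eq:sum}
 \sum_t\big(d_t^2+\|e^t\|^2\big)\le CV(w^0).
\end{equation}

\emph{Residuals.} By \eqref{eq:kappa}, $\|\delta s\|\le\|R_s\|\le C\|e\|$. Comparing $\tau_s$ with $h^*$ gives $\|\delta\tau_s\|\le C(\|e\|+\|e^+\|+d)$. Substitution in \eqref{eq:alg} shows that
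\[
 R_\gamma^+=(1-\theta)R_\gamma+S\tran\delta\tau_s,\qquad
 R_\lambda^+=(1-\theta)(R_\lambda+A\tran\delta s)+\gamma^+.\delta x.
\]
Each $\gamma_j^t$ is a convex combination of $\gamma_j^0$ and values of $\hat\gamma_j$, so $|\gamma_j^t|\le C$. Both residuals therefore obey a bound $r_{t+1}\le(1-\theta)r_t+a_t$ on their norms, with $\sum_ta_t^2\le CV(w^0)$ by \eqref{eq:sum}. Minkowski's inequality gives $\theta(\sum_tr_t^2)^{1/2}\le r_0+(\sum_ta_t^2)^{1/2}$, which completes the proof.

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

With indices modulo $n$, let $z_i=x_i-x_{i-1}$ and $\psi_i(u)=e^{-5(u-y_i)^2}$, where $y_1=1$ and all other $y_i=0$. Let $\mu_j(\pm1)\propto e^{\pm11}$. Then
\[
 x_j=\tanh(\lambda_j+11),\qquad\tau_{p_i}\le2,\qquad\tau_{s_i}=\frac{10}{1+10\tau_{p_i}},\qquad s_i^*=10(y_i-z_i).
\]

Suppose that $R(w)<44^{-2}$. By \eqref{eq:kappa}, $|s_i-s_i^*|\le21|R_{s_i}|$. Eliminating $\lambda$, $\gamma$ and $s$ from the residuals gives
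\[
 \tanh^{-1}x_j+(20-\tau_{s_j}-\tau_{s_{j+1}})x_j=11+10(y_j-y_{j+1}+x_{j-1}+x_{j+1})+\epsilon_j,
\]
with $|\epsilon_j|\le(1+1+42)\sqrt R<1$. The left side has the sign of $x_j$. The right side is positive for $j=1$. For $2\le j\le n-1$, it is positive whenever $x_{j-1}>0$. Hence $x_1,\dots,x_{n-1}>0$.

Now let $\gamma(\xi)=20/(1+20(1-\xi^2))$. The function $\tanh^{-1}\xi-11-\gamma(\xi)\xi$ equals $-11$ at $\xi=0$ and exceeds $2$ at $\xi=-\sqrt{0.99}$. So it has a root $\xi<0$. Start from $s^0=0$, $\gamma_j^0=\gamma(\xi)$ and $\lambda_j^0=\gamma(\xi)\xi$. Then all $x_j^0=\xi$, the only nonzero residual is $R_{s_1}$, and $V(w^0)+R(w^0)=O(n)$.

The variable $j=\lfloor n/2\rfloor$ is at distance at least $n-2$ from measurement $1$. A local method thus has $x_j^t=\xi<0$ while $2t<n-2$, and so $R(w^t)\ge44^{-2}$. Taking $n$ to be a small multiple of $\epsilon^{-2}$ gives the last claim.

\section{Proof of Theorem~\ref{thm:sharp}}\label{app:sharp}

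Let $A=1$. At a fixed point, the belief is
\begin{equation}\label{eq:fp}
 b(du)=N^{-1}e^{s(u-x)-\gamma(u-x)^2/2}\mu(du),
\end{equation}
where $N$ is a normalizer. It has mean $x$ and variance $\tau$, with $p=x-\tau s$, $s=g(p,\tau)$ and $\gamma=h(p,\tau)$.

For conditions (a) and (b), take $\psi(u)=1-\epsilon e^{-u^2/72}$ with $0<\epsilon\le1/2$. Put $\nu=36+\tau$ and $k=6\epsilon\nu^{-1/2}e^{-p^2/(2\nu)}$. Then $Z=1-k$, and
\[
 s=\frac{kp}{\nu(1-k)},\qquad\gamma=\frac{k(p^2/\nu-1+k)}{\nu(1-k)^2}.
\]
It follows that $|s|\le1/6$, that $|p|\le|x|\le2|p|$, and that $|s|(1+|x|)+|\gamma|(1+x^2)\le C\epsilon$ for an absolute constant $C$.

\emph{Dropping (a).} Let $\mu$ be the Cauchy law. Then $\gamma\ge0$, which forces $x^2\ge p^2\ge\tau/2$. Suppose that fixed points exist along a sequence $\epsilon\to0$. The exponent in \eqref{eq:fp} tends to zero pointwise. Also $0\le D(b\|\mu)=-\gamma\tau/2-\ln N$, so $N\le1$. Hence $\liminf db/d\mu\ge1$, and $b\to\mu$ in total variation. Then $\tau\to\infty$, and \eqref{eq:tight} gives $x^2=o(\tau)$. This is a contradiction.

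\emph{Dropping (b).} Let $\epsilon=1/2$, $a=10^{-3}$ and $\mu(du)\propto e^{-u-au^2/2}1_{u>0}\,du$. Then $\gamma\ge-a$, so $b$ has a log-concave density on $(0,\infty)$. Integrating $(ub(u))'$ gives
\[
 (1-s+ax)x+(\gamma+a)\tau=1,
\]
so $0<x<2$. A log-concave density on $(0,\infty)$ has variance at most its squared mean \cite{KPB}, so $\tau<4$. Thus $|p|<2$, $36\le\nu\le40$ and $0.4\le k\le0.5$. This gives $\gamma\le-0.4\cdot\frac7{18}\cdot\frac1{40}<-a$, a contradiction.

\emph{Dropping (c).} Let $\mu=(1-\rho)\delta_0+\rho\delta_1$ and $\psi(u)=e^{-|u|}$. Then $\tau=x(1-x)$, $|s|\le1$ and $h=g^2-1+2\N(0;p,\tau)/Z$. Equation \eqref{eq:fp} requires
\[
 \ln\frac\rho{1-\rho}=\ln\frac x{1-x}-s+\Big(\frac12-x\Big)h(x-\tau s,\tau).
\]
Uniformly in $|s|\le1$, we have $h\ge c/\sqrt x-1$ as $x\to0$, while $h$ stays bounded as $x\to1$. The right side thus tends to $+\infty$ at both ends and is bounded below. It does not depend on $\rho$, so there is no solution for small $\rho$.

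\section{Proof of Theorem~\ref{thm:fail}}\label{app:fail}

Here $x=\tanh\lambda$, $\tau_{p_i}=\tau=1-x^2$, $g=-p/(1+\tau)$ and $h=1/(1+\tau)$. The derivative of $\Phi$ with respect to $x$ is $\tanh^{-1}x+mx\tau/(1+\tau)$, which has the sign of $x$. So the only fixed point is the minimizer $\lambda=0$, $s=0$, $\gamma=m/2$.

For (a), let $\sigma$ be the average of the $s_i$. The pair $(\lambda,\sigma)$ obeys the closed recursion
\[
 \sigma^+=(1-\beta)\sigma+\beta\,\frac{\tau\sigma-x}{1+\tau},\qquad
 \lambda^+=(1-\theta)\lambda+\theta m\Big(\frac x{1+\tau}+\sigma^+\Big).
\]
Its Jacobian determinant at the origin is
\[
 (1-\beta/2)\big(1+\theta(m-2)/2\big)>(1-\beta/2)(1+\beta)\ge1.
\]
So some eigenvalue has modulus greater than one. The map is real analytic on $\R^2$, so its Jacobian is nonsingular almost everywhere, and preimages of null sets are null. As in Appendix~\ref{app:min}, only a null set of starts converges to the origin.

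For (b), the inner loop of \cite[Algorithm 3]{RFSK} reads
\begin{gather*}
 r=v-\tau_rq,\qquad p_i=v-s_i,\qquad x^+=\tanh(mr/2),\qquad z_i^+=p_i/2,\\
 \tau_rq^+=x^+-r,\qquad s_i^+=z_i^+-p_i.
\end{gather*}
Since $z_i^++s_i^+=0$, its least-squares step minimizes $mv^2+(m/2)(2x^+-r-v)^2$ over $v$. So $v^+=(2x^+-r)/3$, and
\[
 r^+=\big(2r-\tanh(mr/2)\big)/3.
\]
The only fixed point is $r=0$, where the slope is $(4-m)/6<-1$. An orbit therefore converges only if it hits zero exactly. The map is real analytic and non-constant, so this happens for only countably many initial values.

\end{document}
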